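# Histogram Approximation of Differential Entropy under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The information in a hidden layer $S\in\mathbb R^d$ of a deep neural network (DNN) is commonly measured in one of two ways: by binning $S$ and computing a discrete entropy, or by adding Gaussian noise $Z$ and computing $I(S;S+Z)$. We ask how closely the first quantity can follow the second when the bins are chosen without knowing the distribution of $S$. The optimal worst-case gap is determined, with its leading constant, for three kinds of bins. For a fixed partition it is $\frac d2\log 2+O(\log d)$, that is, half a bit per neuron. For a randomly placed lattice it is $(0.195\ldots+o(1))\sqrt d$. For an arbitrary random partition it is $\frac12\log d+O(1)$. The last converse assumes nothing about the shape of the bins and does not require them to simulate the Gaussian channel. Finally, for a Poisson partition that attains this rate, we bound the variance of the binned entropy by an absolute constant, for every input and dimension. One histogram of the noiseless samples therefore reproduces the Gaussian-mixture entropy estimator to within $\frac12\log d+O(1)$, and no data-independent choice of bins does better.**

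## I. Introduction

Let $S\sim P$ be a random vector in $\mathbb R^d$, and let $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ be independent of it, with density $\varphi$. Goldfeld, Greenewald, Polyanskiy and Wu [1] studied the estimation of $h(P*\varphi)$ from samples of $P$. Up to a known constant, this is the mutual information
$$I(P)\triangleq I(S;S+Z)=h(P*\varphi)-h(\varphi).$$
Their sample propagation (SP) estimator is $\hat h_{\mathsf{SP}}=h(\hat P_{S^n}*\varphi)$, where $\hat P_{S^n}$ is the empirical measure. Its risk was later shown to decay at the parametric rate for subgaussian $P$ [2].

The problem arose as a replacement for binning. Experiments on the Information Bottleneck [3] had discretized the activations of a deterministic DNN and reported the entropy of the histogram. As [1], [4] explain, that number does not estimate the mutual information of the deterministic network, which is constant or infinite. Yet [4] also found empirically that binned entropy and noisy mutual information respond to the same clustering of the activations. This suggests that a histogram of the *noiseless* activations may measure the information in the *noisy* layer. How accurately can it do so, and with which bins?

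Two lines of work bear on this question. The first concerns quantization. The entropy of a cubic grid of width $\sigma$ is within $O(d)$ of $I(P)$, a comparison familiar from the theory of information dimension. The entropy of a dithered lattice quantizer equals the mutual information across a channel with uniform noise. For good lattices it exceeds the rate-distortion function by at most about half a bit per dimension [5], [6], and much smaller losses are possible at high resolution [7]. Rotated lattices were used in [8] to approximate Gaussian noise, with excess-rate bounds linear in $d$.

The second line is exact channel simulation. The Poisson functional representation simulates any channel with entropy $I+\log(I+1)+O(1)$ [9], and it is optimal among exact simulators up to a constant [10]. For $d$ independent uses of a non-singular channel, the optimal redundancy is $(\frac12+o(1))\log d$ [11], [12]. These converses rely on the simulator having a prescribed joint law with its input. They do not cover a partition whose entropy merely has the right value, and for a single known input such a partition can have no error at all. Any obstruction in our problem must come from serving many inputs with the same bins.

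We show that the optimal worst-case gap is
$$\frac d2\log2+O(\log d),\qquad t_\star\sqrt{\frac d2}+O(d^{1/4}),\qquad \frac12\log d+O(1)$$
for fixed, lattice and general random bins, respectively, where $t_\star\approx0.276$. The third upper bound is a short variant of the arguments in [9]–[11], and we claim no novelty for it. To our knowledge, its converse and the first two characterizations are new. We also prove a dimension-free variance bound, which shows that the random bins need to be drawn only once.

**Notations:** Logarithms are natural, $\eta(p)\triangleq-p\log p$, and $x_+\triangleq\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$. A set $\mathcal A$ has volume $|\mathcal A|$ and uniform distribution $\mathsf U_{\mathcal A}$. The centered closed ball of radius $r$ is $\mathcal D_r$, and $\varphi_\tau$ is the density of $\mathcal N(0,\tau\mathrm I_d)$. The letter $C$ denotes an absolute constant that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

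## II. Results for the Binning Gap

### A. Preliminary Definitions

Rescaling the bins lets us take $\sigma=1$. Write $h_0\triangleq h(\varphi)=\frac d2\log(2\pi e)$, and let $\mathcal P_d$ be the set of distributions on $\mathbb R^d$ with a finite second moment.

A *binning* is a Borel map $q$ from $\mathbb R^d$ to a countable set, and its level sets are the *bins*. Put $H_q(P)\triangleq H(q(S))$. A *random binning* $Q$ is a jointly measurable random map of this kind, independent of the data. Thus $H_Q(P)$ is a random variable. The *gap* of $Q$ is
$$\Delta(Q)\triangleq\sup_{P\in\mathcal P_d}\big|\mathbb E H_Q(P)-I(P)\big|.\tag{1}$$

We minimize (1) over three classes:

- $\Delta_d^{\mathsf{fix}}$ is the infimum over nonrandom binnings.
- $\Delta_d^{\mathsf{lat}}$ is the infimum over *lattice binnings*, whose bins are the translates of a bounded cell by the points of a lattice. The cell and the lattice may be random, but the volume of the cell is not. This allows dithering, random rotations and random lattices.
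- $\Delta_d^{\mathsf{rnd}}$ is the infimum over all random binnings.

One random binning plays a special role. Let $\Pi=\{(Y_j,W_j)\}_j$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. Define the *scores* and the *Poisson binning* by
$$\xi_j(x)\triangleq\frac{W_j}{\varphi(Y_j-x)},\qquad Q^\star(x)\triangleq\arg\min_j\xi_j(x),\tag{2}$$
with ties broken lexicographically in $(Y_j,W_j)$. Almost surely the minimum exists for all $x$, because $\sup_{x\in\mathcal D_r}\varphi(\cdot-x)$ is integrable for every $r$. This is the Poisson functional representation [9] with Lebesgue reference measure. Its bins form the Gaussian–Voronoi tessellation of stochastic geometry [13].

### B. Optimal Gaps

The asymptotics below are for $d\to\infty$.

**Theorem 1 (Fixed Bins)**
$$\Delta_d^{\mathsf{fix}}=\frac d2\log2+O(\log d).$$

**Theorem 2 (Lattice Bins)** *Let $N\sim\mathcal N(0,1)$, and let $t_\star\approx0.276$ be the unique solution of $t=\mathbb E(N-t)_+$. Then*
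$$t_\star\sqrt{d/2}-O(1)\le\Delta_d^{\mathsf{lat}}\le t_\star\sqrt{d/2}+O(d^{1/4}).$$

**Theorem 3 (Random Bins)**
$$\Delta_d^{\mathsf{rnd}}=\frac12\log d+O(1).$$
*The Poisson binning attains this rate: for every $d\ge1$ and $P\in\mathcal P_d$,*
$$0\le\mathbb EH_{Q^\star}(P)-I(P)\le\frac12\log(d+4)+\frac12.\tag{3}$$

The proofs are in Sections III–V. We make four comments.

1) The separation is large at practical widths. For $d=1000$, the proof of Theorem 1 shows that every fixed partition errs by more than 340 nats on some input. The bound in (3) is below 4 nats.

2) Per-neuron binning has a linear gap. At a vertex of a fixed cubic grid $2^d$ bins meet, so the gap is at least $d\log2$. For a uniformly dithered grid of width $w\le5$, the uniform distribution on $\{0,\frac12\}^d$ gives a gap of at least $(\frac{\log2}{10}-\frac1{32})d$. For $w>5$, inequality (9) below gives a gap of at least $d\log5-h_0-3$.

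3) The three obstructions are different. A fixed partition has either a large bin or a place where many bins crowd together. A lattice has bins of equal volume, whereas the log-volume must fluctuate like $-\log\varphi(Z)$. A general partition pays for the sharp boundaries of its bins, and pays again because the bin reveals the spread of the input.

4) The upper bounds apply, for every $\sigma$, to the class of distributions on $[-1,1]^d$ considered in [1]. The converses use inputs spread over a region much larger than the noise. We do not determine the optimal gaps for that cube at a fixed $\sigma$.

**Remark 1 (Calibration)** *Subtracting a constant from the binned entropy can at best halve a gap, since both terms in (1) vanish at a point mass.*

### C. Estimating with a Single Draw of the Bins

Definition (1) averages over the bins. For the Poisson binning this averaging is unnecessary.

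**Theorem 4 (Dimension-Free Variance)** *There is an absolute constant $C$ such that $\operatorname{Var}\big(H_{Q^\star}(P)\big)\le C$ for all $d\ge1$ and $P\in\mathcal P_d$.*

Define the histogram estimator $\hat h_Q\triangleq H_Q(\hat P_{S^n})+h_0$.

**Corollary 1 (Histograms and the SP Estimator)** *For every $n$ and every data set in $\mathbb R^d$,*
$$\mathbb E\big|\hat h_{Q^\star}-\hat h_{\mathsf{SP}}\big|\le\tfrac12\log d+C,$$
*where the expectation is over the bins. Conversely, every random binning $Q$ satisfies $\mathbb E|\hat h_Q-\hat h_{\mathsf{SP}}|\ge\frac12\log d-C$ on some finite data set.*

Both statements are proved in Section VI.

**Remark 2 (Noisy DNNs)** *Let $T=S+Z$ be a hidden layer, and let $X$ be the network's input or the label. Then $I(X;T)=I(P_S)-\mathbb E\,I(P_{S|X})$. Applying (3) and Theorem 4 to both terms shows that $I(X;Q^\star(S))$, computed with one draw of the bins, has mean absolute error at most $\frac12\log d+C$ as an approximation of $I(X;T)$.*

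## III. Proof of Theorem 1

Throughout the proofs we use the maximum-entropy bound and Stirling's formula:
$$I(P)\le\frac d2\log\Big(1+\frac{\mathbb E\|S-x\|^2}{d}\Big)\quad\text{for all }x\in\mathbb R^d,\tag{4}$$
$$\log|\mathcal D_r|=h_0+\frac d2\log\frac{r^2}d-\frac12\log(\pi d)+O(1/d).\tag{5}$$
The symbol $\mathcal B$ always denotes the cube $[-\ell,\ell]^d$. Limits $\ell\to\infty$ are taken with $d$ fixed.

### A. Converse

We may assume $\Delta(q)\le\frac d2\log2$. Let $\mathcal A$ be a compact subset of a bin, with $|\mathcal A|>0$. Then $H_q(\mathsf U_{\mathcal A})=0$, while the entropy power inequality gives
$$I(\mathsf U_{\mathcal A})\ge\frac d2\log\Big(1+\frac{|\mathcal A|^{2/d}}{2\pi e}\Big).$$
Hence $|\mathcal A|\le e^{h_0}$.

We now find a ball that meets many bins, by a volume argument also used for secluded partitions [14]. Let $\mathcal D=\mathcal D_{\sqrt d}$ and $\kappa=(|\mathcal D|e^{-h_0})^{1/d}$. Take $\ell$ so large that $|\mathcal B+\mathcal D|\le\frac32|\mathcal B|$. Choose finitely many compact sets $\mathcal A_k\subset\mathcal B$ of positive volume, lying in distinct bins, with total volume at least $\frac34|\mathcal B|$. The Brunn–Minkowski inequality gives
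$$|\mathcal A_k+\mathcal D|\ge(1+\kappa)^d|\mathcal A_k|.$$
Summing over $k$, some point $y$ lies in at least $\frac12(1+\kappa)^d\ge2^{d-1}\kappa^{d/2}$ of the sets $\mathcal A_k+\mathcal D$.

Pick one point of $y+\mathcal D$ from each corresponding bin, and let $P$ be uniform on these points. By (5), $H_q(P)\ge d\log2-\frac14\log d-C$. By (4), $I(P)\le\frac d2\log2$. Therefore
$$\Delta(q)\ge\frac d2\log2-\frac14\log d-C.$$

### B. Achievability

We use two covering theorems, both valid for large $d$.

- The space $\mathbb R^d$ can be covered by equal balls so that no point is covered more than $Cd\log d$ times [15].
- A ball of radius $\rho\ge1$ can be covered by $Cd^{5/2}\rho^d$ unit balls [16].

Take the first covering with radius $\sqrt d$. Every ball of that radius contains at most $Cd\log d$ centers. By the second theorem, every ball of radius $r$ therefore contains at most $d^4\max\{1,r^2/d\}^{d/2}$ centers.

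Let $q$ map each point to a nearest center, and put $\Gamma=q(S)$ and $Y=S+Z$. The chain rule gives
$$H_q(P)-I(P)=H(\Gamma|Y)-I(S;Y|\Gamma).\tag{6}$$
Since $\|S-\Gamma\|\le\sqrt d$, (4) shows that $0\le I(S;Y|\Gamma)\le\frac d2\log2$.

Let $K$ be the rank of $\Gamma$ when the centers are ordered by distance from $Y$. Then $H(\Gamma|Y)\le H(K)$, and Jensen's inequality gives
$$\mathbb E\log K\le4\log d+\frac d2\log\frac{\mathbb E\max\{d,\|Y-\Gamma\|^2\}}d.$$
The function $x\mapsto\mathbb E\max\{d,\|x+Z\|^2\}$ is convex and radial, so its maximum on $\mathcal D$ is attained at $\|x\|=\sqrt d$. There $\chi=\|x+Z\|^2$ has mean $2d$ and variance $6d$. As $\max\{d,\chi\}\le\chi+(\chi-2d)^2/(4d)$, the maximum is at most $2d+\frac32$. Thus $\mathbb E\log K\le\frac d2\log2+O(\log d)$.

Gibbs' inequality with weights proportional to $k^{-1-1/d}$ now yields
$$H(K)\le(1+1/d)\,\mathbb E\log K+\log(d+1)\le\frac d2\log2+O(\log d).$$
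Both terms on the right of (6) are nonnegative and obey this bound, so their difference obeys it in absolute value. ∎

## IV. Proof of Theorem 2

### A. Comparing Information Densities

The gap compares two means. Applying it to empirical measures also compares the distributions behind those means. The following lemma is a two-sided form of the usual soft-covering computation (cf. [17]).

**Lemma 1 (Sampling Truncates Information)** *Consider a channel with densities $k(y|x)$, and write $I_k(\cdot)$ for its mutual information as a function of the input law. Let $S\sim P$ have output $Y$ with density $p$, and set $i=\log\frac{k(Y|S)}{p(Y)}$. For i.i.d. samples $S^n$ from $P$,*
$$\big|\mathbb E I_k(\hat P_{S^n})-\mathbb E\min\{i,\log n\}\big|\le\log2.$$

*Proof:* Let $\hat p=\frac1n\sum_jk(\cdot|S_j)$, and take $S=S_1$. By symmetry,
$$\mathbb EI_k(\hat P_{S^n})=\mathbb E\log\frac{k(Y|S_1)}{\hat p(Y)}.$$
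Given $(S_1,Y)$, the mean of $\hat p(Y)$ is at most $k(Y|S_1)/n+p(Y)$. By Jensen's inequality, the display is at least $-\mathbb E\log(1/n+e^{-i})\ge\mathbb E\min\{i,\log n\}-\log2$.

For the other direction, $\hat p$ minimizes $f\mapsto\sum_jD(k(\cdot|S_j)\|f)$ over densities. Replacing $\hat p$ by $(p+\hat p)/2$ can therefore only increase the display. Now use $(p+\hat p)(Y)\ge\max\{p(Y),k(Y|S_1)/n\}$. ∎

From now on, $i$ is the information density of the Gaussian channel. The information density of a binning is
$$L\triangleq-\log P(\text{the bin containing }S).$$
Apply Lemma 1 to the Gaussian channel and to each realization of $Q$, with $n=\lceil e^t\rceil$. Since $0\le\log n-t\le\log2$, we obtain
$$\big|\mathbb E\min\{L,t\}-\mathbb E\min\{i,t\}\big|\le\Delta(Q)+3\qquad(P\in\mathcal P_d,\ t\ge0).\tag{7}$$

We also need to neglect the boundary of $\mathcal B$. For fixed $\tau$, the function $b_\tau\triangleq\mathbb 1_{\mathcal B}*\varphi_\tau$ satisfies
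$$\int_{\mathcal B^c}b_\tau+\int_{\mathbb R^d}\eta(b_\tau)=o(|\mathcal B|).\tag{8}$$
Indeed, both integrals stay bounded when $d=1$, and $b_\tau$ is a product over the coordinates.

Finally, set $s=\sqrt{d/2}$, $\Psi(t)=\mathbb E(N-t)_+$ and $\zeta=(\|Z\|^2-d)/2$. The $L^1$ Berry–Esseen theorem [18] gives
$$\big|\mathbb E(\zeta-ts)_+-s\Psi(t)\big|\le C\quad\text{for all }t\in\mathbb R.$$

### B. Converse

Let $Q$ be a lattice binning with cell volume $v$, and suppose $a\triangleq\Delta(Q)+3$ is finite. Take $P=\mathsf U_{\mathcal B}$. Let $V$ be the volume of the intersection of $\mathcal B$ with the bin containing $S$. Then
$$L=\log|\mathcal B|-\log V,\qquad i=\log|\mathcal B|-h_0-\zeta-\log b_1(S+Z).$$
We have $V\le v$, and $\mathbb P(V=v)\to1$ because the cell is almost surely bounded. By (8), $\mathbb E|\log b_1(S+Z)|\to0$. Setting $t=\log|\mathcal B|-u$ in (7) and letting $\ell\to\infty$ gives
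$$\big|\max\{\log v,u\}-\mathbb E\max\{h_0+\zeta,u\}\big|\le a\qquad(u\in\mathbb R).\tag{9}$$

Letting $u\to-\infty$ shows that $\log v\le h_0+a$. Taking $u=\log v$ then shows that $\mathbb E(\zeta-a)_+\le a$. Hence $s\Psi(a/s)-a\le C$. The function $\Psi(t)-t$ vanishes at $t_\star$ and has derivative at most $-1$. It follows that $a\ge t_\star s-C$.

### C. Achievability

For large $d$ there is a lattice whose covering ball has at most $d^2$ times the volume of its Voronoi cell $\mathcal K$ [19]. Scale it so that the covering radius is
$$r_\star=\sqrt d+t_\star/\sqrt2.$$
Let $Q$ be its Voronoi partition, shifted by a uniform dither and rotated by a uniformly random orthogonal matrix $\mathrm O$. With $U\sim\mathsf U_{\mathcal K}$ independent of $(S,\mathrm O)$, the dithering identity [6] reads
$$\mathbb EH_Q(P)=h(S+\mathrm OU\,|\,\mathrm O)-\log|\mathcal K|.$$
Since $\|U\|\le r_\star$, formula (5) gives
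$$\delta\triangleq D(\mathsf U_{\mathcal K}\|\varphi)\le\frac d2\Big(\frac{r_\star^2}d-1-\log\frac{r_\star^2}d\Big)+O(\log d)=O(\log d).$$
Also $\mathbb P(\|U\|\le r_\star e^{-x})\le d^2e^{-dx}$, so $\bar u\triangleq\mathbb E\|U\|=r_\star-O(d^{-1/2}\log d)$.

*Reduction to a convex function.* Fix $P\in\mathcal P_d$ and let $g=P*\varphi$. With $\Theta$ uniform on the unit sphere and independent of $S$, define
$$m(r)\triangleq\mathbb E\log\frac{g(S+r\Theta)}{\varphi(r\Theta)}=\mathbb E\log\int e^{-r\langle\Theta,S-x\rangle-\|S-x\|^2/2}\,P(dx).$$
By Jensen's inequality and the boundedness of $g$, this function is finite and grows at most quadratically. It is convex and even, hence nondecreasing on $[0,\infty)$. For any spherically symmetric $Z'$ with a finite second moment and independent of $S$,
$$\mathbb E[-\log g(S+Z')]=\mathbb E[-\log\varphi(Z')]-\mathbb E\,m(\|Z'\|).\tag{10}$$

Write $R=\|Z\|$. Taking $Z'=Z$ gives $I(P)=-\mathbb Em(R)$. For $Z'=\mathrm OU$, the left side of (10) exceeds $h(S+\mathrm OU|\mathrm O)$ by a conditional divergence. By data processing, this divergence lies in $[0,\delta]$. Consequently,
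$$0\le\mathbb EH_Q(P)-I(P)-\big(\mathbb Em(R)-\mathbb Em(\|U\|)\big)\le\delta.\tag{11}$$

*The slope of $m$.* Take $Z'=(1+\lambda)Z$ with $\lambda>0$. The left side of (10) is at least $h(S+Z')\ge h(S+Z)$, so
$$\mathbb Em((1+\lambda)R)-\mathbb Em(R)\le d\lambda(1+\lambda/2).$$
Let $m'$ be the right derivative, and fix $r\ge0$. Convexity and monotonicity give
$$m((1+\lambda)R)-m(R)\ge m'(r)\big(\lambda R-(r-R)_+\big).$$
Put $\mu=\mathbb ER$ and $w=\mathbb E(r-R)_+$, and choose $\lambda=(w+d^{1/4})/\mu$. Recall that $\mu=\sqrt d-O(d^{-1/2})$ and that each moment of $R-\sqrt d$ is bounded uniformly in $d$. In particular $w\le|r-\sqrt d|+C$. The last two displays give
$$m'(r)\le\frac d\mu\big(1+wd^{-1/4}\big)\Big(1+\frac\lambda2\Big)\le\sqrt d+Cd^{1/4}\big(1+(r-\sqrt d)^2\big).\tag{12}$$

*Conclusion.* Use Jensen's inequality, then (12), and then $\sqrt d(R-\sqrt d)\le\zeta$:
$$\begin{aligned}\mathbb Em(R)-\mathbb Em(\|U\|)&\le\mathbb E\big[m'(R)(R-\bar u)_+\big]\\&\le\sqrt d\,\mathbb E(R-r_\star)_++O(d^{1/4})\\&\le\mathbb E(\zeta-t_\star s)_++O(d^{1/4})=t_\star s+O(d^{1/4}).\end{aligned}$$
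In the other direction,
$$\mathbb Em(\|U\|)-\mathbb Em(R)\le m(r_\star)-m(\mu)\le m'(r_\star)(r_\star-\mu)\le t_\star s+O(d^{1/4}).$$
Both bounds are uniform in $P$. Together with (11), they prove the theorem. ∎

## V. Proof of Theorem 3

### A. Achievability

For fixed $x$, the points $(Y_j-x,\xi_j(x))$ form a Poisson process with intensity $\varphi(z)\,dz\,dt$. The scores are thus the arrival times of a unit-rate process, and they carry independent standard Gaussian marks. With $J=Q^\star(S)$, we may therefore write
$$Y_J=S+Z,\qquad W_J=E_1\varphi(Z),$$
where $S$, $Z$ and the standard exponential variable $E_1$ are independent. The lower bound in (3) follows from
$$\mathbb EH_{Q^\star}(P)=I(S;J,\Pi)\ge I(S;Y_J).$$

The variable $\log W_J$ has mean $-h_0-\gamma$ and variance $d/2+\pi^2/6$, where $\gamma$ is Euler's constant. Let $\nu$ be the Gaussian density with these two moments, and define the probability density
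$$f(y,w)=(P*\varphi)(y)\,\frac{\nu(\log w)}w.$$
The sum $\Sigma=\sum_jf(Y_j,W_j)$ has mean 1, so $\mathbb E\log\Sigma\le0$. Apply Gibbs' inequality given $\Pi$, with weights $f(Y_j,W_j)/\Sigma$:
$$\mathbb EH_{Q^\star}(P)\le\mathbb E[-\log f(Y_J,W_J)]=I(P)+\frac12\log\Big(d+\frac{\pi^2}3\Big)+\frac12\log(\pi e)-\gamma.$$
Since $\frac12\log(\pi e)-\gamma<\frac12$, this proves (3).

### B. An Entropy Inequality for Uniform Distributions

The converse needs a gain over the entropy power inequality when one summand is uniform on a set.

**Lemma 2 (Smoothing a Uniform Distribution)** *Let $d\ge8$ and $\tau>0$. Let $\mathcal A$ be a bounded Borel set with $|\mathcal A|=|\mathcal D_r|>0$, and put $\alpha=d\tau/r^2$. Then*
$$h(\mathsf U_{\mathcal A}*\varphi_\tau)-\log|\mathcal A|\ge\Big(\frac d2-1\Big)\log(1+\alpha)+\frac12\log(d\alpha)-4.\tag{13}$$

*Proof:* The entropy of a convolution does not increase when both densities are replaced by their symmetric decreasing rearrangements [20]. We may therefore take $\mathcal A=\mathcal D_r$. By scaling, we may also take $r=1$, so that $\tau=\alpha/d$. Let $U\sim\mathsf U_{\mathcal D_1}$ and $\rho=\|U+\sqrt\tau Z\|^2$. In polar coordinates, the left side of (13) equals
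$$\log\frac d2+\Big(\frac d2-1\Big)\mathbb E\log\rho+h(\rho).\tag{14}$$
Given $U$, the variable $\chi=\rho/\tau$ is noncentral chi-squared, with $d$ degrees of freedom and noncentrality $\lambda=\|U\|^2/\tau$. We use two properties of this conditional law.

First, it is a central chi-squared law with $d+2M$ degrees of freedom, where $M$ is Poisson with mean $\lambda/2$. Hence $\mathbb E[1/\chi]=\mathbb E[1/(d-2+2M)]$. The identity $\lambda\mathbb Ef(M)=\mathbb E[2Mf(M-1)]$ gives
$$(\lambda+d-4)\,\mathbb E\frac1\chi=\mathbb E\Big[\frac{2M}{d-4+2M}+\frac{d-4}{d-2+2M}\Big]\le1.$$
By Jensen's inequality, $\mathbb E[\log\rho\,|\,U]\ge\log(\|U\|^2+(d-4)\tau)$. This bound is convex in $\log\|U\|$, and $\mathbb E\log\|U\|=-1/d$. Therefore
$$\mathbb E\log\rho\ge\log\big(e^{-2/d}+(d-4)\tau\big)\ge\log(1-4/d)+\log(1+\alpha).$$

Second, its characteristic function has modulus
$$(1+4t^2)^{-d/4}\exp\Big(-\frac{2\lambda t^2}{1+4t^2}\Big).$$
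This is at most $e^{-\lambda t^2}$ for $|t|\le\frac12$, and at most $e^{-\lambda/4}/(1+4t^2)$ otherwise. By Fourier inversion, the conditional density of $\chi$ is at most
$$\frac1{2\pi}\Big(\sqrt{\frac\pi\lambda}+\frac\pi4e^{-\lambda/4}\Big)\le\frac1{2\sqrt\lambda}.$$
Thus $h(\rho)\ge h(\rho|U)\ge\log(2\sqrt\tau)-1/d$.

Substitute both bounds into (14). The claim follows because $\log(d\sqrt\tau)=\frac12\log(d\alpha)$ and $(\frac d2-1)\log(1-\frac4d)\ge-3$. ∎

### C. Converse

Let $d$ be large. We may assume $\Delta\triangleq\Delta(Q)\le d^{1/4}$. The test inputs are the narrow Gaussians
$$P_{x,\tau}\triangleq\mathcal N(x,\tau\mathrm I_d),\qquad d^{-1/2}\le\tau\le2d^{-1/2}.$$
We show that the binning overshoots by $\frac14\log d-C$ on these inputs, on average over $x$. Mixing over $\tau$ then adds another $\frac14\log d-C$.

*Step 1: The cost of sharp boundaries.* Fix $\tau$ in this range. Let $\mathcal A_k$ be the intersections of the bins with $\mathcal B$, omitting null sets. Put $p_k=\mathbb 1_{\mathcal A_k}*\varphi_\tau$, so that $\sum_kp_k=b_\tau$. If $P'_x$ denotes $P_{x,\tau}$ conditioned on $\mathcal B$, then
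$$\sum_k\eta(p_k(x))=\eta(b_\tau(x))+b_\tau(x)H_Q(P'_x).$$
For $x\in\mathcal B$, we use $b_\tau(x)H_Q(P'_x)\le H_Q(P_{x,\tau})$, which follows from concavity of entropy. For $x\notin\mathcal B$, we use $\mathbb EH_Q(P_x')\le d\tau/2+\Delta$. This follows from (4), since conditioning a scalar Gaussian on an interval does not increase its variance.

Integrate over $x$, take expectations and apply (8):
$$\frac1{|\mathcal B|}\int_{\mathcal B}\mathbb EH_Q(P_{x,\tau})\,dx\ge\mathbb E\sum_k\frac{|\mathcal A_k|}{|\mathcal B|}\Big(h(\mathsf U_{\mathcal A_k}*\varphi_\tau)-\log|\mathcal A_k|\Big)-o(1).\tag{15}$$

Let $V$ be the volume of the set $\mathcal A_k$ that contains a uniform point of $\mathcal B$. Define the random radius $r$ by $|\mathcal D_r|=V$. The mean of $\log V$ is finite and satisfies
$$\log|\mathcal B|-\mathbb E\log V=\mathbb EH_Q(\mathsf U_{\mathcal B})\ge I(\mathsf U_{\mathcal B})-\Delta\ge\log|\mathcal B|-h_0-\Delta.$$
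By (5), it follows that $\mathbb E\log(r^2/d)\le\epsilon$, where $\epsilon=Cd^{-3/4}$.

The right side of (13) is convex and increasing in $\log\alpha$. By Jensen's inequality, the expectation on the right of (15) is at least the value of that bound at $\alpha=\tau e^{-\epsilon}$. Now $\log(1+\alpha)\ge\alpha-\alpha^2/2$, $d\tau^2\le4$, $d\tau\epsilon\le C$ and $d\tau\ge\sqrt d$. For all sufficiently large $\ell$, we conclude that
$$\frac1{|\mathcal B|}\int_{\mathcal B}\mathbb EH_Q(P_{x,\tau})\,dx\ge\frac{d\tau}2+\frac14\log d-C.\tag{16}$$

*Step 2: The log-probability of the observed bin concentrates.* Fix $x$ and $\tau$, take $P=P_{x,\tau}$, and put $t=d\tau/2$. The Gaussian information density has mean $\frac d2\log(1+\tau)\in[t-1,t]$ and variance $d\tau/(1+\tau)\le2\sqrt d$. By (7),
$$\mathbb E(t-L)_+\le\mathbb E(t-i)_++\Delta+3\le Cd^{1/4}.$$
Also $\mathbb EL=\mathbb EH_Q(P)\le t+\Delta$. Hence
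$$\mathbb E|L-t|=2\,\mathbb E(t-L)_++\mathbb E(L-t)\le Cd^{1/4}.\tag{17}$$

*Step 3: The bin reveals the variance.* Let $M=\lfloor d^{1/4}\rfloor$, and for $1\le j\le M$ set
$$\tau_j=d^{-1/2}(1+j/M),\qquad t_j=d\tau_j/2.$$
Consecutive values $t_j$ are at least $d^{1/4}/2$ apart. Fix $x$, draw $J$ uniformly from $\{1,\dots,M\}$, and then draw $S\sim P_{x,\tau_J}$. Call the resulting mixture $P_x$. We have
$$\mathbb EH_Q(P_x)=\frac1M\sum_j\mathbb EH_Q(P_{x,\tau_j})+I(J;Q(S)\,|\,Q).\tag{18}$$

Let $L$ and $\bar L$ be the negative log-probabilities of the bin containing $S$ under $P_{x,\tau_J}$ and $P_x$, respectively. The difference $\bar L-L$ is at most $\log M$. Its mean is the mutual information in (18), which is nonnegative. Thus $\mathbb E|\bar L-L|\le2\log M$, and (17) gives
$$\mathbb E|\bar L-t_J|\le Cd^{1/4}.$$

Let $\hat J$ be the index of a value $t_j$ nearest to $\bar L$. It is a function of $(Q,Q(S))$, and the spacing of the $t_j$ implies $\mathbb E|J-\hat J|\le C$. Gibbs' inequality with weights $2^{-|k|}/3$ on $\mathbb Z$ gives
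$$H(J\,|\,Q,Q(S))\le H(J-\hat J)\le C.$$
The last term in (18) is therefore at least $\frac14\log d-C$, for every $x$.

Finally, (4) gives $I(P_x)\le\frac1M\sum_jt_j$. Average (18) over $x\in\mathcal B$, and apply (16) to each $\tau_j$. For some $x$,
$$\mathbb EH_Q(P_x)-I(P_x)\ge\frac12\log d-C.\qquad∎$$

## VI. Proofs of Theorem 4 and Corollary 1

### A. Proof of Theorem 4

Write $F(\Pi)=H_{Q^\star}(P)$, which is integrable by (3). The Poisson Poincaré inequality for integrable functionals, combined with the Mecke equation [21, Chs. 4 and 18], states that
$$\operatorname{Var}F\le\mathbb E\sum_j\big(F(\Pi)-F(\Pi\setminus\{(Y_j,W_j)\})\big)^2.\tag{19}$$

Condition on $\Pi$. Almost surely, the scores at $P$-almost every $x$ are distinct. Let $Q_2(x)$ be the index of the second smallest score. Put
$$p_j=\mathbb P(Q^\star(S)=j),\qquad H_j=H\big(Q_2(S)\,\big|\,Q^\star(S)=j\big),$$
ignoring indices with $p_j=0$.

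Deleting point $j$ produces the binning $Q^{(j)}$ that equals $Q_2$ on bin $j$ and $Q^\star$ elsewhere. The $j$th difference in (19) is
$$H\big(Q^\star(S)\,\big|\,Q^{(j)}(S)\big)-H\big(Q^{(j)}(S)\,\big|\,Q^\star(S)\big).$$
The first term is at most the entropy of the indicator of bin $j$, hence at most $p_j\log(e/p_j)$. The second equals $p_jH_j$. Since $p\log^2(e/p)\le2$ on $(0,1]$,
$$\operatorname{Var}F\le2+\mathbb E\sum_jp_j^2H_j^2.\tag{20}$$

To bound $H_j$, we describe the runner-up at $x$ by its rank at another point $x'$ of the same bin. Let $K(x,x')$ be the rank of $\xi_{Q_2(x)}(x')$ among all scores at $x'$. Gibbs' inequality with weights $6/(\pi^2k^2)$ gives
$$H_j\le\mathbb E\big[1+2\log K(S,x')\,\big|\,\Pi,\ Q^\star(S)=j\big].$$
Square this, apply Jensen's inequality, and average $x'$ over $P$ conditioned on bin $j$. With $S'$ an independent copy of $S$, we obtain
$$\mathbb E\sum_jp_j^2H_j^2\le\mathbb E\Big[\mathbb 1\{Q^\star(S)=Q^\star(S')\}\big(1+2\log K(S,S')\big)^2\Big].\tag{21}$$

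Now fix $S=x$ and $S'=x'$, let $r=\|x-x'\|$, and average over $\Pi$. The selected locations $Y_{Q^\star(x)}$ and $Y_{Q^\star(x')}$ form a coupling of $\mathcal N(x,\mathrm I_d)$ and $\mathcal N(x',\mathrm I_d)$. Therefore
$$\mathbb P\big(Q^\star(x)=Q^\star(x')\big)\le\int\sqrt{\varphi(y-x)\varphi(y-x')}\,dy=e^{-r^2/8}.$$

The runner-up at $x$ has location $x+Z$ and score $E_2$, the second arrival time of a unit-rate process. Its score at $x'$ is
$$\xi=E_2\exp\big(\langle Z,x-x'\rangle+r^2/2\big).$$
Let $N(t)$ count the scores at $x'$ that are at most $t$, and set $A=\sup_{t\ge1}N(t)/t$. The process $N(t)/t$ is a reverse martingale with mean 1, so Doob's inequality gives $\mathbb P(A>a)\le1/a$. Since $K(x,x')=N(\xi)\le A\max\{1,\xi\}$,
$$0\le\log K(x,x')\le(\log A)_++(\log E_2)_++|\langle Z,x-x'\rangle|+r^2/2.$$
The right side has $L^4$ norm at most $C(1+r^2)$.

By the Cauchy–Schwarz inequality, the conditional expectation in (21) is at most $Ce^{-r^2/16}(1+r^2)^2$. This is bounded uniformly in $r$ and $d$, and (20) completes the proof. ∎

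### B. Proof of Corollary 1

For any data set and any $Q$,
$$\hat h_Q-\hat h_{\mathsf{SP}}=H_Q(\hat P_{S^n})-I(\hat P_{S^n}).$$
The upper bound follows by applying (3) and Theorem 4 to $\hat P_{S^n}$.

For the converse, suppose that $\mathbb E|\hat h_Q-\hat h_{\mathsf{SP}}|\le a$ for every finite data set. Lemma 1 then gives
$$\big|\mathbb E\min\{L,\log n\}-\mathbb E\min\{i,\log n\}\big|\le a+2\log2$$
for every $P\in\mathcal P_d$ and every $n$. By monotone convergence, $\Delta(Q)\le a+2\log2$. Theorem 3 now implies $a\ge\frac12\log d-C$. ∎

## References

[1] Z. Goldfeld, K. Greenewald, Y. Polyanskiy, and Y. Wu. Differential entropy estimation under Gaussian noise. 2018.

[2] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 66(7), 2020.

[3] R. Shwartz-Ziv and N. Tishby. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.

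[4] Z. Goldfeld, E. van den Berg, K. Greenewald, I. Melnyk, N. Nguyen, B. Kingsbury, and Y. Polyanskiy. Estimating information flow in deep neural networks. In *Proc. ICML*, 2019.

[5] J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory*, 31(3):344–347, 1985.

[6] R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 38(2):428–436, 1992.

[7] V. Kostina. Data compression with low distortion and finite blocklength. arXiv:1510.02190, 2015.

[8] S. Kobus, L. Theis, and D. Gündüz. Gaussian channel simulation with rotated dithered quantization. arXiv:2407.12970, 2024.

[9] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64(11):6967–6978, 2018.

[10] G. Flamich, S. Hill, F. Alajaji, and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.

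[11] S. M. Sriramu and A. B. Wagner. Optimal redundancy in exact channel synthesis. In *Proc. IEEE ISIT*, 2024.

[12] G. Flamich, S. M. Sriramu, and A. B. Wagner. The redundancy of non-singular channel simulation. arXiv:2501.14053, 2025.

[13] A. Gusakova, Z. Kabluchko, and C. Thäle. Sectional Voronoi tessellations: Characterization and high-dimensional limits. arXiv:2301.03297, 2023.

[14] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv preprint, 2023.

[15] P. Erdős and C. A. Rogers. Covering space with convex bodies. *Acta Arith.*, 7:281–285, 1962.

[16] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

[17] J. Hou and G. Kramer. Informational divergence approximations to product distributions. In *Proc. Canadian Workshop on Information Theory*, 2013.

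[18] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[19] C. A. Rogers. Lattice coverings of space. *Mathematika*, 6:33–39, 1959.

[20] L. Wang and M. Madiman. Beyond the entropy power inequality, via rearrangements. *IEEE Trans. Inf. Theory*, 60(9):5116–5137, 2014.

[21] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
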